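# Divergence Examples and Sharp Growth Conditions for a Proximal Bundle Method without Null Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Birge, Qi, and Wei proposed a proximal bundle method that has no null steps and left its global convergence open. We show that no prescribed sequence of proximal parameters makes the method converge for all smooth strongly convex functions of two variables. If the parameters have an infinite sum, the objective values can tend to $+\infty$. For a constant parameter of any size, we obtain two sharp conditions for convergence of the objective values to the minimum. (i) Among finite convex functions on $\Re^n$, $n\ge2$, with a nonempty bounded solution set, the bound $\|g\|\le\Gamma(1+f(x)-\min f)^\theta$, $g\in\partial f(x)$, guarantees convergence if and only if $\theta\le1$. (ii) In the plane, growth between the orders $\|x\|^q$ and $\|x\|^p$, $1\le q\le p$, guarantees convergence if and only if $p\le q+2$.

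**Key Words.** Convex optimization, proximal bundle method, null steps, counterexamples, self-contracted sequences.

## 1. Introduction

This paper concerns the problem

$$\min\{f(x):x\in\Re^n\},\tag{1}$$

where $f:\Re^n\to\Re$ is convex. We write $f^*$ for the optimal value and $X^*$ for the solution set. Points $x_j$ and subgradients $g_j\in\partial f(x_j)$ define the cuts and the model

$$\ell_j(x)=f(x_j)+g_j^T(x-x_j),\qquad f_{k+1}=\max_{0\le j\le k}\ell_j.\tag{2}$$

Cheney and Goldstein (Ref. 1) and Kelley (Ref. 2) obtained $x_{k+1}$ by minimizing $f_{k+1}$ over a compact set. Proximal bundle methods use instead a quadratic term around a center. The center moves only when a descent test is passed, and the other iterations are null steps. With a constant proximal parameter, these methods converge for every finite convex function; see Refs. 3–4. Rates are given by Díaz and Grimmer (Ref. 5), Liao and Zheng (Ref. 6), and Lin and Zhang (Ref. 7).

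Birge, Qi, and Wei proposed in Section 4 of Ref. 8 a variant with no descent test. As Lemma 2.1 below shows, it is the iteration

$$x_{k+1}=\operatorname{argmin}\{f_{k+1}(x)+\|x-x_k\|^2/(2\lambda_k):x\in\Re^n\}.\tag{3}$$

For certain rapidly growing $\lambda_k$, their Proposition 4.1 gives a minimizing subsequence under two assumptions on the run itself: $f(x_k)-f_k(x_k)$ is bounded, and $g_k^T(x_{k+1}-x_k)\to0$ along the subsequence. They left open whether the method converges under more natural conditions.

Later authors also studied model steps that are always accepted. Nesterov and Florea (Ref. 9) treated smooth functions, with $\lambda_k$ tied to the smoothness constant. Asi and Duchi (Ref. 10) used diminishing parameters and obtained stability from more accurate or truncated models. Ouorou (Ref. 11) added momentum and gave estimates that contain the accumulated model errors. We know of no published result that decides whether (3) can diverge on a smooth strongly convex function.

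We use the following conditions, in which $\Gamma,c,C$ are positive constants:

(A) $X^*$ is nonempty and bounded.

(G$_\theta$) $\|g\|\le\Gamma(1+f(x)-f^*)^\theta$, for all $x$ and all $g\in\partial f(x)$; here $\theta\ge0$.

(P$_{q,p}$) $c\|x\|^q-C\le f(x)\le C(1+\|x\|^p)$, for all $x$; here $1\le q\le p$.

We say that the method *converges for $f$* if $f(x_k)\to f^*$ for every starting point and every choice of subgradients.

Section 2 collects the basic properties of (3). In Section 3, for every prescribed sequence with $\sum\lambda_k=\infty$, we construct a $C^\infty$ strongly convex function on $\Re^2$ with $f(x_k)\to\infty$. Sections 4 and 5 show that, for any constant parameter, the construction is extremal in two senses:

(i) in every dimension $n\ge2$, the method converges for all $f$ satisfying (A) and (G$_\theta$) if and only if $\theta\le1$;

(ii) for $n=2$, it converges for all $f$ satisfying (P$_{q,p}$) if and only if $p\le q+2$.

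The class in (i) includes every convex polynomial satisfying (A). The proof extends the length bound for self-contracted sequences (Refs. 12–13) to proximal steps on an increasing sequence of functions.

## 2. Proximal Bundle Method without Null Steps

The method of Ref. 8 can be written as follows. Its parameter relation, equation (70) there, has been solved for $\alpha_k$.

**Algorithm 2.1.** (PBMA).

Step 0. Take $x_0\in\Re^n$ and $a_0>0$. Put $v_0=x_0$ and $k=0$.

Step 1. Given $\lambda_k>0$, put $\alpha_k=a_k\lambda_k/(1+a_k\lambda_k)$ and $y_k=(1-\alpha_k)x_k+\alpha_kv_k$.

Step 2. Form $f_{k+1}$ by (2), and let $x_{k+1}$ minimize $f_{k+1}(x)+\|x-y_k\|^2/(2\lambda_k)$. Put $v_{k+1}=v_k+x_{k+1}-y_k$ and $a_{k+1}=(1-\alpha_k)a_k$.

Step 3. Repeat from Step 1 with $k+1$ in place of $k$.

**Lemma 2.1.** The iterates of (PBMA) satisfy (3).

**Proof.** If $v_k=x_k$, then $y_k=x_k$ and $v_{k+1}=x_{k+1}$. Since $v_0=x_0$, induction gives the result. □

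In the rest of this section, and in the convergence proofs of Sections 4 and 5, (A) holds and $\lambda_k\equiv\lambda$. After translating $x$ and replacing $f$ by $\lambda(f-f^*)$, we may assume that

$$\lambda=1,\qquad f(0)=f^*=0.$$

Only the constants in (G$_\theta$) and (P$_{q,p}$) change. For $k\ge1$, denote

$$m_k=f_k(x_k),\qquad u_k=x_{k-1}-x_k.$$

By (3), $u_k\in\partial f_k(x_k)\subset\operatorname{conv}\{g_0,\dots,g_{k-1}\}$. The models increase with $k$, so

$$u_j^T(x_k-x_j)\le m_k-m_j,\qquad 1\le j\le k,\tag{4}$$

$$\ell_j(x_k)\le m_k,\qquad 0\le j<k.\tag{5}$$

Since $f_k(0)\le0$, we also have

$$m_k\le u_k^Tx_k\le(\|x_{k-1}\|^2-\|x_k\|^2)/2.\tag{6}$$

The next lemma uses the classical compactness argument of Refs. 1–2.

**Lemma 2.2.** If $\{x_k\}$ is bounded, then $f(x_k)\to0$.

**Proof.** Let $D$ and $M$ bound $\|x_k\|$ and $\|g_k\|$, and put $\gamma_k=f(x_k)-m_k\ge0$. By (5),

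$$\gamma_k\le2M\min_{j<k}\|x_k-x_j\|,$$

and the right-hand side tends to zero by compactness. From (3), $m_{k+1}\le f_{k+1}(x_k)=m_k+\gamma_k$. By (6), any $T$ consecutive indices include a $j$ with $m_j\le D^2/(2T)$. Hence $\limsup m_k\le D^2/(2T)$ for every $T$, and $f(x_k)=m_k+\gamma_k\to0$. □

The following lemma is an analogue of Pazy's theorem for a fixed nonexpansive map (Ref. 14).

**Lemma 2.3.** Let $-w$ be the point of least norm in the closed convex hull of $\{g_j:j\ge0\}$.

(I) For all $k\ge1$, $-u_k^Tw\ge\|w\|^2$.

(II) For each $\epsilon>0$, there is $C_\epsilon>0$ such that, for all $k\ge1$,

$$m_k\ge-w^Tx_k-\epsilon\|x_k\|-C_\epsilon,\tag{7}$$

$$\|x_k\|\le\|x_{k-1}\|+\|w\|+2\epsilon,\qquad\text{if }\|x_k\|\ge C_\epsilon/\epsilon.\tag{8}$$

(III) $x_k/k\to w$.

**Proof.** Part (I) is the optimality condition for the point of least norm.

Some finite convex combination of cuts has its gradient within $\epsilon$ of $-w$. It lies below $f_k$ for all large $k$. This gives (7), after $C_\epsilon$ is enlarged to cover the remaining indices. By (6) and (7),

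$$\|x_k\|(\|x_k\|-\|x_{k-1}\|)\le-u_k^Tx_k\le(\|w\|+\epsilon)\|x_k\|+C_\epsilon,$$

which proves (8).

From (8), $\limsup\|x_k\|/k\le\|w\|$. From (I), $w^T(x_k-x_0)\ge k\|w\|^2$. Expanding $\|x_k/k-w\|^2$ gives (III). □

## 3. Divergence Examples

In the example below, the first cut stays active forever and pushes the iterates outward. Every later cut is steep and only deflects them, so they follow an unbounded convex polygon. To make the function smooth, we use a regularized maximum of a standard kind.

**Lemma 3.1.** Let $\epsilon>0$, and let $A_0=0,A_1,A_2,\dots$ be affine functions. Suppose that, on each bounded set, $A_k\le-\epsilon$ for all but finitely many $k$. Then there is a $C^\infty$ convex function $S$ such that

$$\max_kA_k\le S\le\max_kA_k+\epsilon,$$

and $S=A_j$ near every point at which $A_j\ge A_k+\epsilon$ for all $k\ne j$.

**Proof.** Take a $C^\infty$ convex function $\chi\ge0$ that vanishes exactly on $(-\infty,-\epsilon/2]$ and has $\chi(0)=1$. Then $\chi'>0$ wherever $\chi>0$. Put

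$$\Phi(x,s)=\sum_k\chi(A_k(x)-s).$$

The sum is locally finite for $s>-\epsilon/2$. It is at least 1 at $s=\max_kA_k(x)\ge0$, and it vanishes at $s=\max_kA_k(x)+\epsilon$. Hence $\Phi(x,s)=1$ has a unique solution $s=S(x)$, which is $C^\infty$ by the implicit function theorem. The epigraph of $S$ is the convex set $\{\Phi\le1\}$. Near a point of the stated kind, $\Phi(x,A_j(x))=1$. □

**Theorem 3.1.** Let $n\ge2$ and $q\ge1$, and let $\lambda_k>0$ satisfy $\sum\lambda_k=\infty$. There is a $C^\infty$ convex function $f$ on $\Re^n$ with the following properties.

(I) $f(x)\ge c\|x\|^q-C$ for some $c,C>0$, and $f$ is strongly convex if $q\ge2$.

(II) If (PBMA) starts at $x_0=0$, then no iterate is a minimizer, $\|x_k\|\to\infty$, and $f(x_k)\to\infty$.

If $\lambda_k$ is constant and $p>q+2$, then $f$ can be chosen to satisfy (P$_{q,p}$) as well.

**Proof.** We identify $\Re^2$ with the first two coordinates of $\Re^n$.

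*Construction of the points.* Fix $\beta\in(0,1)$ and put

$$\phi_k=\Big(1+\sum_{j<k}\lambda_j\Big)^{-\beta}.$$

Then $\phi_0=1$ and $\phi_k$ decreases strictly to zero. Also,

$$\sum_k\lambda_k\phi_k\ge\int_0^\infty(1+t)^{-\beta}\,dt=\infty.\tag{9}$$

For $k\ge1$, define $\omega_k\in(\phi_k,\phi_{k-1})$ and $\eta_k>0$ by

$$\lambda_k(\omega_k-\phi_k)=\eta_k,\qquad\lambda_{k-1}(\phi_{k-1}-\omega_k)=4\eta_k.\tag{10}$$

Let $e=(1,1)$ and $\nu_k=(-\omega_k,1)$. Direct calculation gives

$$e=\xi_k(1,\phi_k)+\zeta_k\nu_k,\tag{11}$$

where

$$\xi_k=\frac{1+\omega_k}{1+\omega_k\phi_k}\in[1,2],\qquad\zeta_k=\frac{1-\phi_k}{1+\omega_k\phi_k}\in[0,1].$$

With $\xi_0=1$, define

$$x_0=0,\qquad x_{k+1}=x_k+\lambda_k\xi_k(1,\phi_k).$$

Both coordinates of $x_k$ increase, and $\|x_k\|\to\infty$.

For $k\ge1$, let $W_k(x)=\nu_k^T(x-x_{k+1})$. The increment

$$W_k(x_{j+1})-W_k(x_j)=\lambda_j\xi_j(\phi_j-\omega_k)$$

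is positive for $j<k$ and negative for $j\ge k$. Together with $W_k(x_{k+1})=0$ and (10), this yields

$$\eta_k\le W_k(x_k)\le2\eta_k,\qquad W_k(x_j)\le0\ \ (j>k),\qquad W_k(x_j)\le-2\eta_k\ \ (j<k).\tag{12}$$

Put $H_k=-W_k(0)\ge2\eta_k$. The increments with $j<k$ sum to at least $4\eta_k\ge2W_k(x_k)$. Therefore,

$$H_k\ge\tfrac12\sum_{j<k}\lambda_j(\phi_j-\omega_k).\tag{13}$$

All these terms are positive and $\omega_k\to0$. Thus (9) implies $H_k\to\infty$.

*Construction of the function.* Let $\psi(x)=2(1+\|x\|^2)^{q/2}-2$ and $\epsilon=\psi(x_1)>0$. For $k\ge1$, put

$$T_k(x)=\psi(x_k)+\nabla\psi(x_k)^T(x-x_k),\qquad P_k=\nabla\psi(x_k)^Tx_k,$$

$$M_k=1+\|\nabla\psi(x_k)\|+2P_k/\eta_k,\qquad A_k=M_kW_k-T_k,$$

and let $A_0=0$. By convexity, $P_k\ge\psi(x_k)\ge\epsilon$. Since $\nabla\psi(x_k)$ is a positive multiple of $x_k$, we have $T_k(x_j)\ge\epsilon$ for $j\ge k$, and $T_k(x_j)\ge\epsilon-P_k$ for all $j$. Hence (12) gives, for $k\ge1$,

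$$A_k(x_k)\ge\epsilon,\qquad A_k(x_j)\le-\epsilon\quad(j\ne k).\tag{14}$$

Next, $P_k\le M_k\eta_k/2\le M_kH_k/4$, so $A_k(0)\le-3M_kH_k/4-\epsilon$. Also, $\|\nabla A_k\|\le3M_k$. It follows that

$$A_k(x)\le3M_k(\|x\|-H_k/4)-\epsilon.\tag{15}$$

Since $H_k\to\infty$, Lemma 3.1 applies. Define

$$f(x)=-e^Tx+\psi(x)+S(x).$$

Part (I) holds because $S\ge0$, $\|e\|<2$, and $\psi$ is strongly convex for $q\ge2$.

*Verification of the run.* By (14), $S=A_k$ near $x_k$ for every $k\ge0$. The cuts of $f$ at these points are therefore

$$\ell_0(x)=-e^Tx,\qquad\ell_k(x)=-e^Tx+M_kW_k(x)\quad(k\ge1).$$

The first step of (3) gives $\lambda_0e=x_1$. For $k\ge1$, (12) shows that $\ell_0$ and $\ell_k$ both attain the maximum in $f_{k+1}(x_{k+1})$. By (11),

$$(x_k-x_{k+1})/\lambda_k=-e+\zeta_k\nu_k.$$

This is a convex combination of $\nabla\ell_0$ and $\nabla\ell_k$, because $0\le\zeta_k\le1\le M_k$. Hence $x_{k+1}$ solves (3).

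The first coordinate of each $\nabla\ell_k$ is at most $-1$, so no iterate is a minimizer. By (I), $f(x_k)\to\infty$. This proves (II).

*Growth for a constant parameter.* In this case, $\|x_k\|$ has exact order $k$, and $\eta_k$ has exact order $k^{-1-\beta}$. So $M_k=O(k^{q+1+\beta})$. The terms with $j\le k/2$ in (13) give $H_k\ge c'k^{1-\beta}$ for some $c'>0$.

By (15), $A_k(x)>0$ forces $k=O(\|x\|^{1/(1-\beta)})$, and then

$$A_k(x)\le3M_k\|x\|=O(\|x\|^{(q+2)/(1-\beta)}).$$

The choice $\beta=1-(q+2)/p$ gives (P$_{q,p}$). □

**Corollary 3.1.** For every prescribed positive sequence $\{\lambda_k\}$, there are a $C^\infty$ strongly convex function on $\Re^2$ and a starting point for which $\inf_kf(x_k)>f^*$.

**Proof.** If $\sum\lambda_k=\infty$, use Theorem 3.1 with $q=2$. Otherwise, take $\|x_0\|=1$ and $f(x)=\sigma\|x\|^2/2$, where $\sigma\sum\lambda_k=1/4$. Step $k$ has length at most $\lambda_k\max_{j\le k}\|g_j\|$. By induction, $\|x_k-x_0\|\le1/2$ for all $k$. □

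**Remark 3.1.** Corollary 3.1 covers the parameters in Proposition 4.1 of Ref. 8. The two assumptions of that proposition therefore cannot both be deleted, and no other prescribed parameters would allow this.

**Remark 3.2.** Under (A), two variables are needed for unbounded iterates. On the line, a cut at a point to the right of $X^*$ exceeds $f^*$ everywhere farther right, and likewise on the left. Hence the iterates with $f_k(x_k)\le f^*$ form a bounded set. At every other step, the distance to a fixed minimizer does not increase, whatever the parameters.

## 4. Sharp Condition on Subgradient Growth

The *length* of a finite sequence is the sum of the distances between consecutive terms. The sequence $\{X_i\}$ is *self-contracted* if $\|X_j-X_k\|\le\|X_i-X_k\|$ whenever $i\le j\le k$.

We use the following result of Daniilidis, David, Durand-Cartagena, and Lemenant (Ref. 13), which extends work of Manselli and Pucci (Ref. 12). It is proved there for curves that need not be continuous, and we apply it to piecewise constant curves.

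**Lemma 4.1.** (Ref. 13). For each $d$, there is $\kappa_d\ge1$ such that the length of any self-contracted sequence in $\Re^d$ is at most $\kappa_d$ times its diameter.

We also use the discrete one-sided maximal inequality:

(M) If $\Delta_1,\dots,\Delta_N\ge0$ and $h>0$, then at most $\sum_i\Delta_i/h$ indices $j$ satisfy $\sum_{i=j}^t\Delta_i>h(t-j+1)$ for some $t\ge j$.

To prove (M), take the first such $j$ with its interval $[j,t]$, then the first such index after $t$, and so on. These disjoint intervals cover all the indices in question. The same bound holds for intervals ending at $j$.

Inequality (4) makes $\{x_k\}$ self-contracted when $m_k$ is nonincreasing. In (PBMA), however, $m_k$ can rise and fall. The next lemma recovers a length bound after a small fraction of the points is discarded.

**Lemma 4.2.** For each $d$ and each $\delta\in(0,1)$, there is a constant $C(d,\delta)$ with the following property. Let $\tau>0$, $z_0,\dots,z_N\in\Re^d$, and $\mu_1,\dots,\mu_N\in\Re$ satisfy

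$$(z_{j-1}-z_j)^T(z_k-z_j)\le\mu_k-\mu_j,\qquad1\le j\le k\le N,\tag{16}$$

$$\max_k\|z_k\|\le\tau N,\qquad\min_k\mu_k\ge-\tau^2N,\qquad\mu_N\le\tau^2N.\tag{17}$$

Then there is $I\subset\{1,\dots,N\}$ with $|I|\ge(1-\delta)N$ such that $\{z_k\}_{k\in\{0\}\cup I}$ has length at most $C(d,\delta)\tau N$.

**Proof.** By scaling, assume that $\tau=1$. Cover the unit sphere of $\Re^d$ by $J$ sets of diameter at most $1/10$, and put

$$r=2J+1,\qquad K=4r/\delta,\qquad B=3\kappa_{d+1}K^{3/2}.$$

*(a) A self-contracted subsequence.* Fix $L\ge1$. For $1\le j\le N$, let

$$\rho(j)=\min_{j\le k\le N}(\mu_k+Lk),$$

and let $b(j)$ be the least minimizing index. Both $\rho$ and $b$ are constant on $[j,b(j)]$. The function $\rho$ is nondecreasing, and $\rho(N)-\rho(1)\le3LN$ by (17).

Call $j$ *regular* if $\rho(j)-\rho(i)\le KL(j-i)$ for all $1\le i\le j$. By (M), at most $3N/K$ indices are not regular. Let $I_L$ be the set of regular $k$ with $b(k)=k$. If $j$ is regular, then $b(j)\in I_L$, since $\rho$ is constant on $[j,b(j)]$.

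For $k\in I_L$ and $1\le i\le k$, we have

$$\mu_k-\mu_i\le\rho(k)-\rho(i)\le KL(k-i).$$

By (16), the points $X_i=(z_i,\sqrt{KL}\,i)\in\Re^{d+1}$ then satisfy $(X_{i-1}-X_i)^T(X_k-X_i)\le0$. Hence,

$$\|X_i-X_k\|\le\|X_{i-1}-X_k\|,\qquad k\in I_L,\quad1\le i\le k.\tag{18}$$

So $\{X_k\}_{k\in\{0\}\cup I_L}$ is self-contracted. Its diameter is at most $3\sqrt{KL}\,N$, and Lemma 4.1 gives

$$\operatorname{length}\{X_k\}_{k\in\{0\}\cup I_L}\le B\sqrt L\,N/K.\tag{19}$$

It remains to show that $I_L$ contains most indices, for some $L$ depending only on $d$ and $\delta$.

*(b) The speed of approach to $z_{b(j)}$.* Let $k=b(j)$ and $j\le i\le k$. By (16),

$$\|z_{i-1}-z_k\|^2-\|z_i-z_k\|^2\ge2(\mu_i-\mu_k)\ge2L(k-i).\tag{20}$$

Summation gives $\|z_{j-1}-z_k\|^2\ge L(k-j)(k-j+1)$. Thus,

$$\|z_{j-1}-z_{b(j)}\|\ge\sqrt{L/2}\,(b(j)-j+1),\qquad\text{if }b(j)>j.\tag{21}$$

For an upper bound, put

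$$\Delta_i=\|z_{i-1}-z_{b(i)}\|-\|z_i-z_{b(i)}\|\quad\text{if }b(i)\in I_L,$$

and $\Delta_i=0$ otherwise. By (20), $\Delta_i\ge0$.

For $k\in I_L$, the set $\{i:b(i)=k\}$ is an interval $(a,k]$. The predecessor $k^-$ of $k$ in $\{0\}\cup I_L$ is at most $a$. By (18),

$$\sum_{a<i\le k}\Delta_i=\|z_a-z_k\|\le\|X_{k^-}-X_k\|.$$

Hence $\sum_i\Delta_i\le B\sqrt L\,N/K$ by (19). Apply (M) with $h=B\sqrt L$. We find that all but $4N/K$ indices $j$ are regular and satisfy

$$0\le\|z_{j-1}-z_{b(j)}\|-\|z_t-z_{b(j)}\|\le B\sqrt L\,(t-j+1),\qquad j\le t\le b(j).\tag{22}$$

Call these indices *$L$-good*.

*(c) Comparison of several values of $L$.* Put $L_s=(200B^2)^{s-1}$ for $s=1,\dots,r$. At least $(1-\delta)N$ indices are $L_s$-good for every $s$. Fix such an index $j$, and write $b_s$ for $b(j)$ computed with $L=L_s$. Increasing $L$ cannot increase the least minimizer, so $b_1\ge\dots\ge b_r$. We claim that $b_r=j$.

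Suppose that $b_r>j$, and put $Y_s=z_{b_s}-z_{j-1}$. These vectors are nonzero by (21). For $s<s'$, apply (22) with $L=L_s$ and $t=b_{s'}$, and then (21) with $L=L_{s'}$. This gives

$$0\le\|Y_s\|-\|Y_s-Y_{s'}\|\le\|Y_{s'}\|/10.\tag{23}$$

The left inequality implies $\|Y_{s'}\|\le2\|Y_s\|$.

If the directions of $Y_s$ and $Y_{s'}$ lie in the same set of the cover, then

$$\|Y_s-Y_{s'}\|\le\big|\|Y_s\|-\|Y_{s'}\|\big|+\|Y_{s'}\|/10.$$

Together with (23), this yields

$$\|Y_s\|-\big|\|Y_s\|-\|Y_{s'}\|\big|\le\|Y_{s'}\|/5.$$

This excludes $\|Y_{s'}\|\le\|Y_s\|$, and therefore gives $\|Y_{s'}\|\ge(5/3)\|Y_s\|$.

Since $r=2J+1$, one set of the cover contains three directions, with indices $s<s'<s''$. Then

$$(25/9)\|Y_s\|\le\|Y_{s''}\|\le2\|Y_s\|,$$

which is impossible. Thus $b_r=j$, and so $j\in I_{L_r}$. By (19), the lemma holds with $I=I_{L_r}$ and $C(d,\delta)=B\sqrt{L_r}/K$. □

**Theorem 4.1.** Suppose that the convex function $f:\Re^n\to\Re$ satisfies (A) and (G$_1$), and that $\lambda_k\equiv\lambda>0$. Then every sequence generated by (PBMA) is bounded, and $f(x_k)\to f^*$.

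**Proof.** Use the normalization of Section 2. By Lemma 2.2, it suffices to prove boundedness. Suppose that $\{x_k\}$ is unbounded, and let $w$ be as in Lemma 2.3. By (A), there is $c>0$ such that $f(x)\ge c\|x\|$ whenever $\|x\|$ is large.

*Case 1: $w=0$.* Fix $\epsilon\in(0,c/32]$, and let $R$ be large. Let $b$ be the first index with $\|x_b\|\ge2R$, let $a$ be the last earlier index with $\|x_a\|\le R$, and put $N=b-a$. By (7) and (8),

$$N\ge R/(2\epsilon),\qquad R<\|x_k\|\le3R,\qquad m_k\ge-4\epsilon R\qquad(a<k\le b).$$

By (6), $m_b\le0$ and $\sum_{a<k\le b}m_k\le0$. Hence at most $8\epsilon N/c\le N/4$ of these indices have $m_k>cR/2$.

Apply Lemma 4.2 to $z_i=x_{a+i}$ and $\mu_i=m_{a+i}$, with $\tau=6\epsilon$ and $\delta=1/4$. Discard also the indices with $m_k>cR/2$. There remains a subsequence of at least $N/2$ points with indices in $(a,b]$ and with length at most $6\epsilon C(n,1/4)N$.

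For two of its indices $j<k$, (5) gives $\ell_j(x_k)\le cR/2\le f(x_j)/2$. Since $f(x_j)\ge1$, (G$_1$) yields

$$\|x_k-x_j\|\ge f(x_j)/(2\|g_j\|)\ge1/(4\Gamma).$$

Thus $(N/2-1)/(4\Gamma)\le6\epsilon C(n,1/4)N$. This is false for small $\epsilon$ and large $R$.

*Case 2: $w\ne0$.* We first show that most steps are close to $w$. Put $\mu_k=m_k+w^Tx_k$. By (7) and $x_k/k\to w$, the negative part of $\mu_k$ is $o(k)$. By (6),

$$\sum_{k=1}^N\mu_k\le\frac{\|x_0\|^2-\|x_N\|^2}{2}+\sum_{k=1}^Nw^Tx_k=o(N^2).$$

Consequently,

$$\sum_{k=1}^N|\mu_k|=o(N^2).\tag{24}$$

If $m_k>0$, then $\mu_k>w^Tx_k=(1+o(1))k\|w\|^2$. So only $o(N)$ indices $k\le N$ have $m_k>0$.

Choose $\delta\in(0,1)$ so small that

$$2\delta\Gamma\le1/4,\qquad(1-6\delta)\log(3/2)>\Gamma(\delta^2+6\delta\|w\|),\tag{25}$$

and put $\tau=\delta^2/C(n+1,\delta)$. Let $\sigma_j=-(u_j+w)^Tw$. By Lemma 2.3, $\sigma_j\ge0$ and $\sum_{j\le N}\sigma_j=o(N)$. Define

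$$h_k=\frac{\tau k}{3}+\frac3\tau\sum_{j=1}^k\sigma_j,\qquad z_k=(x_k-kw,\,h_k)\in\Re^{n+1}.$$

For $1\le j\le k$, we have $(h_j-h_{j-1})(h_k-h_j)\ge\sigma_j(k-j)$. Therefore, by (4),

$$\begin{aligned}(z_{j-1}-z_j)^T(z_k-z_j)&\le(u_j+w)^T(x_k-x_j-(k-j)w)-\sigma_j(k-j)\\&=(u_j+w)^T(x_k-x_j)\le\mu_k-\mu_j.\end{aligned}$$

This is (16). The first two conditions in (17) hold for all large $N$. By (24), the third holds for infinitely many $N$. For such $N$, Lemma 4.2 gives a set $I$ with $|I|\ge(1-\delta)N$ and

$$\operatorname{length}\{z_k\}_{k\in\{0\}\cup I}\le\delta^2N.\tag{26}$$

Let $E$ be the set of indices $k$ such that

$$k-1,k,k+1\in I,\quad\|u_k+w\|\le\delta,\quad\|u_{k+1}+w\|\le\delta,\quad m_{k+1}\le0,\quad f(x_k)\ge3.$$

The first requirement excludes at most $3\delta N+2$ indices. By (26), the next two exclude at most $\delta N$ more each. The last two exclude $o(N)$. Thus $|E|\ge(1-6\delta)N$ for large $N$.

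For $k\in E$, we have $\|x_{k-1}-2x_k+x_{k+1}\|\le2\delta$. By (5), (G$_1$), and (25),

$$2f(x_k)\le\ell_k(x_{k-1})+\ell_k(x_{k+1})+2\delta\|g_k\|\le f(x_{k-1})+(1+f(x_k))/4.$$

Since $f(x_k)\ge3$, it follows that $1+f(x_{k-1})\ge(3/2)(1+f(x_k))$.

By (G$_1$), the function $U=\log(1+f)\ge0$ is Lipschitz with constant $\Gamma$. Follow $U$ along $\{x_k\}_{k\in\{0\}\cup I}$. On each pair $(k-1,k)$ with $k\in E$, it decreases by at least $\log(3/2)$. On any other consecutive pair $(j,k)$, it increases by at most

$$\Gamma\big(\|z_k-z_j\|+(k-j)\|w\|\big).$$

The differences $k-j$ of these other pairs sum to at most $6\delta N$. Hence, by (26),

$$0\le U(x_0)-(1-6\delta)N\log(3/2)+\Gamma(\delta^2+6\delta\|w\|)N.$$

For large $N$, this contradicts (25). □

To compare Theorems 3.1 and 4.1, observe that

$$(\mathrm P_{q,p})\ \text{implies (A) and}\ (\mathrm G_{(p-1)/q}).\tag{27}$$

Indeed, for $0\ne g\in\partial f(x)$, the subgradient inequality at $x+(1+\|x\|)g/\|g\|$ gives $\|g\|=O((1+\|x\|)^{p-1})$. Also, $1+f(x)-f^*$ is at least a positive multiple of $(1+\|x\|)^q$.

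**Corollary 4.1.** Let $n\ge2$ and $\lambda_k\equiv\lambda>0$. Then (PBMA) converges for all convex $f:\Re^n\to\Re$ satisfying (A) and (G$_\theta$) if and only if $\theta\le1$. The same equivalence holds within the class of $C^\infty$ strongly convex functions.

**Proof.** For $\theta\le1$, apply Theorem 4.1. For $\theta>1$, take $q\ge2$ with $1+2/q\le\theta$. Apply Theorem 3.1 and (27) with $p=q+3$. □

**Example 4.1.** By (27), Theorem 4.1 applies in every dimension under (P$_{q,p}$) with $p\le q+1$. Since (A) gives the lower bound with $q=1$, this covers all convex functions of at most quadratic growth that satisfy (A). Finite sums of exponentials of affine functions also satisfy (G$_1$).

**Example 4.2.** Let $f$ be a convex polynomial of degree $D$ that satisfies (A), with $f^*=0$. Put $F=\max_{\|y\|\le1}f(y)$. For $\|y\|\le1$, we have $0\le f\le f(x)+F$ on the segment $[y,x]$. Markov's inequality for polynomials gives

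$$|\nabla f(x)^T(x-y)|\le2D^2(f(x)+F).$$

Using both $y$ and $-y$, we obtain $\|\nabla f(x)\|\le2D^2(f(x)+F)$. So (PBMA) converges for $f$ with every constant parameter.

## 5. Sharp Condition on Function Growth in the Plane

We now show that the exponent $q+2$ in Theorem 3.1 is exact for $n=2$. The proof counts points after moving them outward along normals, a device from the approximation of convex bodies (Refs. 15–16).

**Theorem 5.1.** Let $1\le q\le p$ and $\lambda_k\equiv\lambda>0$. Then (PBMA) converges for all convex $f:\Re^2\to\Re$ satisfying (P$_{q,p}$) if and only if $p\le q+2$.

**Proof.** Necessity follows from Theorem 3.1. For sufficiency, we may take $p=q+2$ and use the normalization of Section 2. By Lemma 2.2, it is enough to exclude an unbounded run. Given such a run, put

$$J_R=\{k\ge1:m_k\le0,\ R\le\|x_k\|\le2R\}.$$

By (6), $m_k\le0$ whenever $\|x_k\|$ exceeds all earlier norms. By (8), these record norms eventually have gaps of at most $\|w\|+2$. So, for large $R$,

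$$|J_R|\ge R/(\|w\|+2)-1.\tag{28}$$

We prove that $|J_R|=o(R)$.

Let $\mathcal K=\{y:g_j^Ty\le0\text{ for all }j\}$. By (5), every limit of directions $x_k/\|x_k\|$ with $k\in J_R$ and $R\to\infty$ belongs to this closed cone. Hence,

$$\rho_R=1+\sup_{k\in J_R}\operatorname{dist}(x_k,\mathcal K)=o(R).$$

For $k\in J_R$, we have $g_k^Tx_k\le\rho_R\|g_k\|$. Evaluating $\ell_k\le f$ at $2\rho_Rg_k/\|g_k\|$ gives $\rho_R\|g_k\|=O(\rho_R^{q+2})$. Thus, for large $R$, there is $G_0=o(R^{q+1})$ such that

$$0<\|g_k\|\le G_0,\qquad f(x_k)\ge F_0:=cR^q/2,\qquad k\in J_R.$$

Partition $J_R$ into classes, indexed by integers $a,b\ge0$, according to

$$F\le f(x_k)<5F/4,\qquad G/2<\|g_k\|\le G,$$

where $F=(5/4)^aF_0$ and $G=2^{-b}G_0$. Consider a nonempty finite subset of one class. Put $\eta=F/G$ and $e_k=g_k/\|g_k\|$. Since $f(x_k)\le g_k^Tx_k$, we have $\eta\le2R$.

For $i<j$ in the subset, the inequalities $\ell_i(x_j)\le0$ and $\ell_j(x_i)\le f(x_i)$ give

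$$e_i^T(x_j-x_i)\le-\eta,\qquad e_j^T(x_i-x_j)\le\eta/2.\tag{29}$$

Therefore, the points $z_k=x_k+8Re_k$ satisfy

$$\|z_i-z_j\|^2\ge32R\,(e_i-e_j)^T(x_i-x_j)\ge16R\eta.$$

The open discs of radius $t=2\sqrt{R\eta}$ centered at these points are disjoint. Note that $\eta/2\le t<3R$.

Let $Q$ be the convex hull of the points $x_k$ in the subset. Its perimeter is at most $4\pi R$. By (29),

$$8R-\eta/2\le\operatorname{dist}(z_k,Q)\le8R.$$

So the discs lie in the set $\{z:8R-2t\le\operatorname{dist}(z,Q)\le8R+t\}$. By Steiner's formula, this set has area at most $3t(4\pi R+16\pi R)$. Comparing areas, the class has at most $60R/t=30\sqrt{RG/F}$ elements.

Summation over the classes yields

$$|J_R|\le30\sqrt{RG_0/F_0}\sum_{a,b\ge0}(4/5)^{a/2}\,2^{-b/2}=o(R),$$

which contradicts (28). □

**Corollary 5.1.** With any constant parameter, (PBMA) converges for every strongly convex function on $\Re^2$ that grows as $O(\|x\|^4)$. For each $\epsilon>0$, it diverges from some starting point for a $C^\infty$ strongly convex function on $\Re^2$ that grows as $O(\|x\|^{4+\epsilon})$.

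**Proof.** Take $q=2$ in Theorems 3.1 and 5.1. □

**Remark 5.1.** Corollary 4.1 is sharp in every dimension $n\ge2$. For condition (P$_{q,p}$) and $n\ge3$, our results only place the critical value of $p-q$ in $[1,2]$. The convergence theorems give no rate. The examples concern parameters fixed in advance, and do not cover rules that choose $\lambda_k$ from the observed subgradients.
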